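\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cl}{\mathscr{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat{\theta}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\title{Minimax kink estimation when errors and predictors\\ both have long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax rate for locating a kink (a jump in the first derivative) of a regression function in a heteroscedastic random design model in which the errors and the predictors may be long-range dependent (LRD) at the same time. If the regression and scale functions have smoothness $s$ and $r$, and the error covariances decay like $k^{-\alpha}$, the exponent of the rate is the smallest of $s/(2s+1)$, $(2r+\alpha)/(4r+2)$ and, when $r<1$, $\alpha/(2-2r)$. The memory of the predictors has no effect, although it enters the best previous bound. The estimator compares one-sided polynomial fits to observations that are close in time, and it does not use the design distribution. An adaptive version attains the same rate with $n$ replaced by $n/\log\log n$, and this loss is unavoidable when $s$ is unknown.
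\end{abstract}

\tableofcontents

\section{Introduction}

Let $\{X_i,Y_i\}_{i=1}^n$ be observations from the model
\begin{equation}\label{eq:model}
 Y_i=\mu(X_i)+\sigma(X_i)\eps_i ,
\end{equation}
in which the regression function $\mu$ and the scale function $\sigma$ are unknown. The design sequence $\{X_i\}$ and the error sequence $\{\eps_i\}$ are independent of one another, and each may be long-range dependent (LRD). The slope of $\mu$ jumps at a single point $\theta$, called the kink. We ask how accurately $\theta$ can be estimated, and which of the two sources of dependence limits the accuracy.

\subsection{Existing Results}

The theory for fixed designs and white noise models is well developed. \citet{GTZ} introduced the zero-crossing technique for change points, and \citet{CR} used it to locate a kink at the rate $n^{-s/(2s+1)}$, where $s$ measures the smoothness of $\mu$ once the kink is removed. Minimax bounds and adaptive estimators are given by \citet{GJTZa,GJTZb}, and asymptotic normality and adaptive confidence sets by \citet{BH}. If the design is fixed and the errors are LRD with parameter $\alpha$, the optimal rate deteriorates to $n^{-\alpha s/(2s+\alpha)}$ \citep{W09,W11}.

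The closest work to ours is \citet{WK}, who study \eqref{eq:model} with $\sigma$ of smoothness $r$ and $s\wedge r\ge3$. They allow one of the two sequences to be LRD. Under their Assumption (A) the design is i.i.d.\ with a smooth density and the errors are an LRD linear process. Under their Assumption (B) the errors are i.i.d.\ and the design is an LRD linear process with parameter $\alpha_x$, slowly varying factor $L$ and a smooth innovation density. Their Theorem 1 states that
\begin{equation}\label{eq:WK}
 |\hth-\theta|=\begin{cases}
 \mathcal O_p\big(n^{-s/(2s+1)}\big)&\text{under (A)},\\
 \mathcal O_p\big(n^{-s/(2s+1)}\vee n^{-\alpha_x/2}L(n)\big)&\text{under (B)}.
 \end{cases}
\end{equation}
Their kernel statistic involves the true design distribution function. They give no lower bound, and conjecture that the rates are minimax.

More is known about estimating $\mu$ itself. With an i.i.d.\ design and constant $\sigma$, long memory in the errors affects the level of $\mu$ but not its shape \citep{Ef,Yang}. \citet{KR} treat heteroscedastic errors and point out the role of orthogonality between the weights of an estimator and $\sigma$. \citet{KL} allow both sequences to be LRD, and find that the memory of the predictors enters the risk of their kernel estimator of the shape. We know of no earlier minimax rate for the kink in \eqref{eq:model} under long memory.

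\subsection{Article Outline}

Section~\ref{sec:prelim} introduces the function class and the dependence conditions. Section~\ref{sec:main} states the results and compares them with \eqref{eq:WK}. Section~\ref{sec:method} constructs the estimator and derives its rate. The supporting lemmas, the lower bounds and the adaptation result are proved in Section~\ref{sec:app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Smoothness Assumptions}

We suppose that a compact interval with $\theta$ in its interior is known, and rescale it to $[0,1]$. The design may take values outside this interval. Fix a constant $R\ge4$ and a nondecreasing function $\omega$ on $(0,1]$ with $\omega(0+)=0$ and $\omega(x)\ge1/\log(e/x)$.

\begin{definition}\label{def:class}
Let $s>1$ and $r>0$. A pair of measurable functions $(\mu,\sigma)$ belongs to $\cl_{s,r}$ if the following hold on $[0,1]$.
\begin{enumerate}
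\item $\mu(x)=g(x)+a(x-\theta)_+$, where $\theta\in[1/R,1-1/R]$, $|a|\ge1/R$, and $g$ is differentiable with $|g'(x)-g'(y)|\le\omega(|x-y|)$.
\item $|g(x)-P(x)|\le R|x-\theta|^s$ for some polynomial $P$ of degree less than $s$.
\item $0<\sigma\le R$, and $|\sigma(x)-Q(x)|\le R|x-\theta|^r$ for some polynomial $Q$ of degree less than $r$.
\end{enumerate}
\end{definition}

Smoothness of orders $s$ and $r$ is thus required only at $\theta$. Every pair considered by \citet{WK} belongs to $\cl_{s,r}$ for suitable $R$ and $\omega$.

\subsection{Dependence Assumptions}

The next two conditions are in force throughout.
\begin{itemize}
\item[(D)] The design is adapted to a filtration $\{\mathcal F_i\}$, and the law of $X_i$ given $\mathcal F_{i-1}$ has on $[0,1]$ a density $p_i\le M$. There are $b>0$ and a finite cover of $[0,1]$ by relatively open intervals such that $\Pp(\mathcal D_n)\to1$. Here $\mathcal D_n$ is the event that, for each interval of the cover, at least $bn$ of the densities $p_1,\dots,p_n$ are bounded below by $b$ on that interval.
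\item[(E)] The errors are independent of the design, centred and second-order stationary. Their covariance function $\gamma$ satisfies $\gamma(0)=1$ and, for some $\beta>0$,
\[
 \rho_n:=\Big(\frac1n\sum_{|k|<n}|\gamma(k)|\Big)^{1/2}=\mathcal O(n^{-\beta}).
\]
\end{itemize}
Condition (D) involves no stationarity, no mixing rate and no smoothness of a density. The upper bound needs, in addition, either one of the following.
\begin{itemize}
\item[(I)] The design is i.i.d., with a density between $b$ and $M$ on $[0,1]$.
\item[(II)] The errors have a spectral density $f$, so that $\gamma(k)=\int_{-\pi}^\pi e^{\ii k\lambda}f(\lambda)\,d\lambda$, and $f(\lambda)\le\bar f(|\lambda|)$ for a nonincreasing integrable function $\bar f$ on $(0,\pi]$.
\end{itemize}
The lower bound needs a condition on translations of $\boldsymbol\eps=(\eps_1,\dots,\eps_n)$.
\begin{itemize}
\item[(T)] The vector $\boldsymbol\eps$ has a density. For all $n$, $v\in\mathbb R^n$ and $z\in\mathbb R$, the total variation distance between the laws of $\boldsymbol\eps$ and $\boldsymbol\eps+v+z(1,\dots,1)$ is at most $C(|v|+|z|/\rho_n)$, where $|v|$ is the Euclidean norm.
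\end{itemize}

By an \emph{LRD linear process} with parameter $\alpha\in(0,1]$ we mean, as in \citet{WK}, a constant plus $\sum_{j\ge0}c_j\eta_{i-j}$. The innovations $\eta_i$ are i.i.d., centred and square integrable, $c_0=1$, and $c_j=j^{-(1+\alpha)/2}L(j)$ for $j\ge1$ with $L$ slowly varying. For errors of this form with $\alpha<1$ one has $\gamma(k)\sim Ck^{-\alpha}L^2(k)$, and hence $\rho_n\asymp n^{-\alpha/2}L(n)$. If $\alpha=1$ then $\rho_n=n^{-1/2+o(1)}$, and i.i.d.\ errors have $\rho_n=n^{-1/2}$. The FARIMA$(0,d,0)$ process with $0<d<1/2$ is an example, with $\alpha=1-2d$ and $L$ tending to a positive constant.

\begin{lemma}\label{lem:examples}
\begin{itemize}
\item[(a)] An LRD linear process satisfies {\rm(D)} if its innovation density is bounded and continuous and its (continuous) marginal density is positive on $[0,1]$.
\item[(b)] Condition {\rm(II)} holds for i.i.d.\ errors, and for LRD linear errors whose coefficients are eventually nonincreasing.
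\item[(c)] Condition {\rm(T)} holds for FARIMA$(0,d,0)$ errors, $0\le d<1/2$, whose innovation density has finite Fisher information. It also holds for Gaussian errors with $\rho_n\asymp n^{-\alpha/2}L(n)$, $0<\alpha<1$, if $\inf f>0$ and $f(\lambda)\ge c|\lambda|^{\alpha-1}L^2(1/|\lambda|)$ near zero.
\end{itemize}
\end{lemma}

So Assumption (A) of \citet{WK} falls under (I) and their Assumption (B) under (II). Condition (II) also covers models in which both sequences are LRD, with arbitrary parameters. We write $C$ and $c$ for positive constants, not always the same, that do not depend on $n$, on the bandwidth or on the member of $\cl_{s,r}$.

\section{Main Result}\label{sec:main}

Put $\chi_n=\rho_n^{1/(1-r)}$ if $r<1$ and $\chi_n=0$ if $r\ge1$, and define
\begin{equation}\label{eq:psi}
 \psi_n=n^{-s/(2s+1)}\vee\big(\rho_n n^{-r}\big)^{1/(2r+1)}\vee\chi_n .
\end{equation}

\begin{theorem}\label{thm:upper}
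Let $s>1$ and $r>0$. Assume {\rm(D)}, {\rm(E)} and one of {\rm(I)}, {\rm(II)}. There is an estimator $\hth$, depending only on the data, on $s$ and $r$, and on the order of $\rho_n$, such that
\begin{equation}\label{eq:upper}
 \lim_{A\to\infty}\limsup_{n\to\infty}\sup_{\cl_{s,r}}\Pp\big(|\hth-\theta|>A\psi_n\big)=0 .
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $s>1$ and $r>0$, and assume {\rm(D)}, {\rm(E)} and {\rm(T)}.
\begin{itemize}
\item[(a)] There is $c>0$ such that
\[
 \liminf_{n\to\infty}\inf_{\hth}\sup_{\cl_{s,r}}\Pp\big(|\hth-\theta|\ge c\psi_n\big)\ge\tfrac13 .
\]
This remains true if the estimator is given $\sigma$ and the laws of the design and the errors.
\item[(b)] Let $\hth_n$ be any sequence of measurable functions of the data, and let $\epsilon_n\to0$. There is a pair $(\mu,\sigma)\in\cl_{s,r}$, not depending on $n$, for which $\Pp(|\hth_n-\theta|>\epsilon_n\psi_n)>1/4$ for infinitely many $n$. It can be chosen so that $g$ and $\sigma$ are H\"older of orders $s$ and $r$ on all of $\mathbb R$, and $1/2\le\sigma\le3/2$.
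\end{itemize}
\end{theorem}

The minimax rate is therefore $\psi_n$. When $\rho_n\asymp n^{-\alpha/2}$ it has three phases:
\[
 \psi_n\asymp\begin{cases}
 n^{-s/(2s+1)},&\alpha\ge\frac{2(s-r)}{2s+1},\\[3pt]
 n^{-(2r+\alpha)/(4r+2)},&\frac{2(1-r)}3\le\alpha<\frac{2(s-r)}{2s+1},\\[3pt]
 n^{-\alpha/(2-2r)},&\alpha<\frac{2(1-r)}3 .
 \end{cases}
\]
This settles the conjecture of \citet{WK}, as follows.

Under (B) we have $\psi_n=n^{-s/(2s+1)}$, so the term $n^{-\alpha_x/2}L(n)$ in \eqref{eq:WK} can be deleted even when the design distribution is unknown. The gain is a power of $n$ whenever $\alpha_x<2s/(2s+1)$. If $r\ge s$, the same rate holds under (II) with arbitrarily strong long memory in both sequences.

Under (A) the rate $n^{-s/(2s+1)}$ is minimax in the first phase. It is not attainable when $\alpha<2(s-r)/(2s+1)$, so the first line of \eqref{eq:WK} has to be restricted. By Theorem~\ref{thm:lower}(b) this is so even if \eqref{eq:WK} is read as a statement about each fixed pair $(\mu,\sigma)$. For example, a uniform design and Gaussian FARIMA errors with $s=7$, $r=3$ and $\alpha=1/2$ give $n^{-13/28}$, which is slower than $n^{-7/15}$. In this range the bandwidth $n^{-1/(2s+1)}$ used by \citet{WK} violates their condition (A1).

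The last result concerns unknown $s$, $r$ and $\rho_n$. Let
\[
 \tilde n=\frac{n}{\log\log n},\qquad
 \tilde\psi_n=\tilde n^{-s/(2s+1)}\vee\big(\rho_n\tilde n^{-r}\big)^{1/(2r+1)}\vee\chi_n .
\]

\begin{theorem}\label{thm:adapt}
Assume {\rm(D)} and {\rm(E)}.
\begin{itemize}
\item[(a)] Assume {\rm(II)}, and let $\eps_i=\sum_{j\ge0}c_j\eta_{i-j}$ with i.i.d.\ centred innovations. Suppose that $|c_j|\le C(1+j)^{-1/2-\kappa}$ and $\E|\eta_0|^{2+\kappa}<\infty$ for some $\kappa\in(0,1/2)$. Fix an integer $m\ge2$. There is $\Lambda_0$, depending only on $m$, $R$, $b$ and $\int\bar f$, such that for $\Lambda\ge\Lambda_0$ the estimator \eqref{eq:lepski}, which uses only the data, $m$ and $\Lambda$, satisfies \eqref{eq:upper} with $\tilde\psi_n$ in place of $\psi_n$ for all $s\in(1,m]$ and $r\in(0,m]$.
\item[(b)] Let the errors be Gaussian with a spectral density bounded away from zero, and let $1<\underline s<\overline s$ and $r>0$. There is $c>0$ such that
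\[
 \liminf_{n\to\infty}\inf_{\hth}\sup_{s\in[\underline s,\overline s]}\sup_{\cl_{s,r}}
 \Pp\big(|\hth-\theta|\ge c\,\tilde n^{-s/(2s+1)}\big)\ge\tfrac12 .
\]
\end{itemize}
\end{theorem}

The iterated logarithm in the first term of $\tilde\psi_n$ is thus the exact price of not knowing $s$, for rates in probability. We do not claim that it is needed in the second term.

\section{Kink estimation method}\label{sec:method}

We compare polynomial fits on the two sides of a point, in the tradition of \citet{Mu} and \citet{Lo}, and locate the kink as a zero crossing, as in \citet{GTZ}. The new feature is the way observations are selected. Each fit uses one observation from each of a few small cells, collected consecutively in time. The slowly moving part of the noise then cancels within each fit, much as a smooth nuisance term does in difference-based estimation \citep{Yat}.

\subsection{Contrasts of one-sided fits}

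Fix an integer $m\ge s\vee r$; note that $m\ge2$. For a point $t$ and a bandwidth $h$, consider the $2m$ cells
\[
 t\pm h[2l-1,2l],\qquad l=1,\dots,m,
\]
which lie in the window $W=[t-2mh,t+2mh]$. Label them $J_1,\dots,J_{2m}$ from left to right and put $J_{k+2m}=J_k$. Define
\[
 \tau_0=0,\qquad\tau_k=\inf\{i>\tau_{k-1}:X_i\in J_k\}.
\]
The $j$th \emph{tour} consists of the times $\tau_k$ with $2m(j-1)<k\le2mj$. Let $N=N(t,h)$ be the largest of the numbers $1,2,4,\dots$ for which $\tau_{2mN}\le n$.

Let $\Pi_j^-$ and $\Pi_j^+$ be the polynomials of degree less than $m$ that interpolate the data of tour $j$ to the left and to the right of $t$. The contrasts in level and in slope are
\begin{equation}\label{eq:D}
 D_\nu(t,h)=\frac{h^\nu}N\sum_{j=1}^N\big(\Pi_j^+-\Pi_j^-\big)^{(\nu)}(t)
 =\frac1N\sum_{k=1}^{2mN}w_{\nu,k}Y_{\tau_k},\qquad\nu=0,1 .
\end{equation}
If no tour is completed by time $n$, put $N=D_0=D_1=0$.

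The weights in a tour depend only on the design values in that tour. After centring at $t$ and dividing by $h$, these values lie in $[-2m,2m]$ and are at least one unit apart. Lagrange's formula therefore bounds $|w_{\nu,k}|$ by a constant depending only on $m$. Interpolation reproduces polynomials, so
\begin{equation}\label{eq:annih}
 \sum_{k\text{ in tour }j}w_{\nu,k}\,\Pi(X_{\tau_k})=0\qquad\text{for every polynomial $\Pi$ of degree less than $m$.}
\end{equation}

Suppose that $|t-\theta|\le h$ and $W\subset[0,1]$. Then $(x-\theta)_+$ vanishes on the left cells and equals $x-\theta$ on the right cells. Hence
\begin{equation}\label{eq:expand}
 D_0=a(t-\theta)+e_0,\qquad D_1=ah+e_1,\qquad e_\nu=B_\nu+S_\nu+U_\nu,
\end{equation}
where, with $P$ and $Q$ from Definition~\ref{def:class},
\begin{gather*}
 B_\nu=\frac1N\sum_kw_{\nu,k}\,(g-P)(X_{\tau_k}),\qquad |B_\nu|\le Ch^s,\\
 S_\nu=\frac1N\sum_kw_{\nu,k}\,Q(X_{\tau_k})\eps_{\tau_k},\qquad
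 U_\nu=\frac1N\sum_kw_{\nu,k}\,(\sigma-Q)(X_{\tau_k})\eps_{\tau_k}.
\end{gather*}
For an arbitrary $t$ we write $Z_\nu=N^{-1}\sum_kw_{\nu,k}\sigma(X_{\tau_k})\eps_{\tau_k}$ for the whole noise in $D_\nu$.

\subsection{Probabilistic Behaviour of the Contrasts}

By \eqref{eq:annih}, the coefficients of the errors in $S_\nu$ sum to zero within each tour. So $S_\nu$ is a combination of increments of the error sequence over disjoint time intervals. The next lemma says that such increments behave, for the purpose of an upper bound, as if they were uncorrelated.

\begin{lemma}\label{lem:incr}
For times $t_1<\dots<t_K$ and real numbers $V_1,\dots,V_{K-1}$, the inequality
\[
 \E\Big(\sum_{k<K}V_k(\eps_{t_{k+1}}-\eps_{t_k})\Big)^2\le C\sum_{k<K}V_k^2
\]
holds in each of the following cases.
\begin{itemize}
\item[(a)] Condition {\rm(II)} holds and the times are arbitrary and deterministic. Here $C=8\pi\int_0^\pi\bar f$.
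\item[(b)] The times are independent of the errors, and the gaps $t_{k+1}-t_k$ are independent geometric variables with success probabilities in $[bh,Mh]\subset(0,1/2]$. Here $C$ depends only on $b$ and $M$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:mom}
Assume the conditions of Theorem~\ref{thm:upper}. Let $W\subset[0,1]$, let $h$ be sufficiently small and $nh$ sufficiently large, and put $G=G(t,h)=\{N\ge b^2nh/(8m)\}$. Then
\begin{equation}\label{eq:count}
 \Pp(\mathcal D_n\setminus G)\le e^{-b^2nh/8},\qquad
 \E Z_\nu^2\one_G\le C\Big(\frac1{nh}+\rho_n^2\Big).
\end{equation}
If also $|t-\theta|\le h$, then
\begin{equation}\label{eq:SU}
 \E S_\nu^2\one_G\le\frac C{nh},\qquad
 \E U_\nu^2\one_G\le Ch^{2r}\Big(\frac1{nh}+\rho_n^2\Big).
\end{equation}
\end{lemma}

Long memory thus survives near the kink only in a term of order $\rho_nh^r$. For an i.i.d.\ design a term of this kind appears in the large-bandwidth limit in Theorem 2 of \citet{WK}. Theorem~\ref{thm:lower} shows that no estimator can avoid its effect.

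\subsection{Localisation Step}

Let $h_k=2^{-k}/\log n$ for $k\ge1$, and $h_\circ=h_1/(4m)$. Let $\hth_0$ maximise $|D_1(t,h_\circ)|$ over those $t\in h_\circ\mathbb Z$ whose window lies in $[0,1]$. Ties, here and below, are resolved in favour of the smallest point. We claim that, uniformly over $\cl_{s,r}$,
\begin{equation}\label{eq:pilot}
 \Pp\big(|\hth_0-\theta|\le h_1/2\big)\to1 .
\end{equation}

On each window $g$ differs from its tangent at $t$ by at most $2mh_\circ\omega(2mh_\circ)$. By \eqref{eq:annih}, it contributes $o(h_\circ)$ to $D_1$. By \eqref{eq:count}, all the events $G(t,h_\circ)$ occur with probability tending to one, and
\[
 h_\circ^{-2}\,\E\max_tZ_1^2\one_{G(t,h_\circ)}\le Ch_\circ^{-3}\big((nh_\circ)^{-1}+\rho_n^2\big)\to0 .
\]
So the noise is $o_p(h_\circ)$ uniformly over the grid. The function $a(x-\theta)_+$ contributes zero if $|t-\theta|>2mh_\circ=h_1/2$, since it is then affine on the window. It contributes $ah_\circ$ at the grid point nearest to $\theta$. As $|a|\ge1/R$, this proves \eqref{eq:pilot}.

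\subsection{Zero Crossing Technique}

The estimate is now refined in stages, the bandwidth being halved each time. At stage $k\ge1$, let $t_k$ be the point of $h_k\mathbb Z$ nearest to $\hth_{k-1}$. Let $\hth_k$ be the point of $[t_k-h_k,t_k+h_k]$ nearest to
\[
 t_k-h_k\frac{D_0(t_k,h_k)}{D_1(t_k,h_k)},
\]
which is the zero of the line $x\mapsto D_0+D_1(x-t_k)/h_k$. If $D_1=0$, put $\hth_k=t_k$.

The set $T_k=\{t\in h_k\mathbb Z:|t-\theta|\le h_k\}$ is deterministic and has at most three points. Their windows lie in $[0,1]$ for large $n$. Let $\mathcal E_k$ be the maximum of $|e_0|+|e_1|$ over $t\in T_k$ at bandwidth $h_k$, and define $\mathcal S_k$ and $\mathcal U_k$ in the same way from $S_\nu$ and $U_\nu$. Then
\begin{equation}\label{eq:Ek}
 \mathcal E_k\le Ch_k^s+\mathcal S_k+\mathcal U_k .
\end{equation}
Because $s>1$ and $h_1\to0$, for large $n$ the term $Ch_k^s$ is at most $h_k/(32R)$ for every $k$. We say that stage $k$ \emph{fails} if $\mathcal E_k>h_k/(8R)$.

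\begin{lemma}\label{lem:stable}
Suppose that $|\hth_0-\theta|\le h_1/2$, and let $j\ge1$. If no stage up to $j$ fails, then $|\hth_j-\theta|\le2R\,\mathcal E_j\le h_j/4$. If the first stage to fail is $k\le j$, then $|\hth_j-\theta|\le4h_k$.
\end{lemma}

\begin{proof}
If $|\hth_{k-1}-\theta|\le h_k/2$, then $t_k\in T_k$. If moreover stage $k$ does not fail, \eqref{eq:expand} gives $|D_1|\ge h_k/(2R)$ and
\[
 \Big|t_k-h_k\frac{D_0}{D_1}-\theta\Big|=\frac{|(t_k-\theta)e_1-h_ke_0|}{|D_1|}\le2R\,\mathcal E_k\le\frac{h_k}4=\frac{h_{k+1}}2 .
\]
Projection onto an interval that contains $\theta$ does not increase the error, so the first claim follows by induction. Every stage $l$ moves the estimate by at most $3h_l/2$. If $k$ is the first failure, then $|\hth_j-\theta|\le h_k/2+\frac32\sum_{l\ge k}h_l\le4h_k$.
\end{proof}

Given a last stage $K$, let $\Omega_n$ be the event that $|\hth_0-\theta|\le h_1/2$ and that $G(t,h_k)$ occurs for all $k\le K$ and $t\in T_k$. Suppose that $nh_K\ge n^c$ for some $c>0$. Then $K=\mathcal O(\log n)$, and $\Pp(\Omega_n)\to1$ uniformly by \eqref{eq:count} and \eqref{eq:pilot}. The bounds \eqref{eq:SU} hold for $\mathcal S_k$ and $\mathcal U_k$ with $\Omega_n$ in place of $G$. We also record that, for $A\ge1$,
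\begin{equation}\label{eq:sum}
 \sum_{k\le K:\ h_k\ge A\psi_n}\rho_n^2h_k^{2r-2}\le
 \begin{cases}CA^{2r-2},&r<1,\\ C\rho_n^2\log n=o(1),&r\ge1.\end{cases}
\end{equation}
For $r<1$ this follows by summing a geometric series and using $\psi_n\ge\chi_n$.

\subsection{Choice of the Final Stage}

When $s$, $r$ and $\rho_n$ are unknown we stop by the rule of \citet{Lep}. Let $u_k=(\tilde nh_k)^{-1/2}$, and let $\widetilde K$ be the last index with $h_{\widetilde K}\ge\tilde n^{-1/3}$. The estimator in Theorem~\ref{thm:adapt} is
\begin{equation}\label{eq:lepski}
 \hth_{\hat k},\qquad
 \hat k=\min\big\{1\le k\le\widetilde K:\ |\hth_k-\hth_j|\le\Lambda u_j\text{ for all }k\le j\le\widetilde K\big\}.
\end{equation}
When they are known, a deterministic choice suffices.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $h_*=n^{-1/(2s+1)}\wedge(n\rho_n^2)^{-1/(2r+1)}$, let $K$ be the first index with $h_K\le h_*$, and take $\hth=\hth_K$. Changing $h_*$ by a bounded factor affects only the constants below. Since $n\rho_n^2\ge1$, we have $nh_*\ge n^{2/3}\wedge\rho_n^{-2}$, so $\Pp(\Omega_n)\to1$. The choice of $h_*$ gives
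\[
 h_*^s\vee\rho_nh_*^r\le(nh_*)^{-1/2}=n^{-s/(2s+1)}\vee(\rho_nn^{-r})^{1/(2r+1)}\le\psi_n .
\]
By \eqref{eq:SU} and \eqref{eq:Ek}, it follows that $\E\,\mathcal E_K^2\one_{\Omega_n}\le C\psi_n^2$. For $k\le K$ we have $(nh_k)^{-1}\le C\psi_n^2$, so Chebyshev's inequality yields
\[
 \Pp(\text{stage $k$ fails},\ \Omega_n)\le C\big(\psi_n^2h_k^{-2}+\rho_n^2h_k^{2r-2}\big).
\]
Suppose that $\Omega_n$ occurs and $|\hth_K-\theta|>4A\psi_n$. By Lemma~\ref{lem:stable}, either $2R\,\mathcal E_K>4A\psi_n$ or some stage $k\le K$ with $h_k>A\psi_n$ fails. Summing over these stages with the help of \eqref{eq:sum},
\[
 \sup_{\cl_{s,r}}\Pp\big(|\hth_K-\theta|>4A\psi_n\big)\le CA^{-2}+CA^{2r-2}\one_{\{r<1\}}+o(1),
\]
where $C$ does not depend on $A$. This proves \eqref{eq:upper}.
\end{proof}

\begin{Remark}
The proof of Theorem~\ref{thm:adapt}(a) bounds the error by $C\Lambda A\tilde\psi_n$ on an event that does not depend on $\Lambda$. If no bound on $\Lambda_0$ is available, one may let $\Lambda=\Lambda_n\to\infty$ arbitrarily slowly and obtain the rate $\Lambda_n\tilde\psi_n$.
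\end{Remark}

\section{Mathematical Appendix}\label{sec:app}

For $u>0$ let $d$ be the largest integer less than $u$. The H\"older norm of a function $F$ on $\mathbb R$ is
\[
 \|F\|_u=\sum_{j\le d}\sup|F^{(j)}|+\sup_{x\ne y}\frac{|F^{(d)}(x)-F^{(d)}(y)|}{|x-y|^{u-d}} .
\]
We write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives.

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
(a) Use the filtration of the innovations, and let $f_\eta$ be their density. The sequence $X_i'=X_i-\eta_i$ is predictable, stationary and ergodic, and $p_i(x)=f_\eta(x-X_i')$ is bounded. The marginal density $\E f_\eta(x-X_1')$ is positive at each $x\in[0,1]$. By continuity of $f_\eta$, there is an integer $l=l(x)$ such that the event $\{\inf_{|y-x|<1/l}p_1(y)\ge1/l\}$ has positive probability. Finitely many of the intervals $(x-1/l,x+1/l)$ cover $[0,1]$. The ergodic theorem, applied to each of them, gives (D) for small enough $b$.

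(b) The i.i.d.\ case is immediate. Otherwise take $0<\alpha'<\alpha$, so that $c_j\le C(1+j)^{-(1+\alpha')/2}$. Split $\sum_jc_je^{\ii j\lambda}$ at an index $J\asymp1/|\lambda|$ beyond which the coefficients are monotone. The first part is at most $CJ^{(1-\alpha')/2}$ in modulus. By summation by parts, the second is at most $Cc_J/|\lambda|$. Hence $f(\lambda)\le C|\lambda|^{\alpha'-1}$.

(c) In the FARIMA case, condition on $\{\eta_j:j\le0\}$. Translating $\boldsymbol\eps$ by $y$ amounts to translating $(\eta_1,\dots,\eta_n)$ by $Hy$, where $H$ is the lower triangular Toeplitz matrix with symbol $(1-x)^d$. The coefficients of this symbol have absolute sum at most $2$, so $|Hv|\le2|v|$. The entries of $H(1,\dots,1)^T$ are the coefficients of $(1-x)^{d-1}$, which are $\mathcal O(k^{-d})$. Its squared norm is therefore at most $Cn^{1-2d}\le C\rho_n^{-2}$. If $\mathcal I$ is the Fisher information, then
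\[
 \int\Big(\sqrt{f_\eta(x-y)}-\sqrt{f_\eta(x)}\Big)^2dx\le\mathcal Iy^2/4 .
\]
The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. This gives (T).

In the Gaussian case let $\Gamma$ be the covariance matrix and $\hat y(\lambda)=\sum_jy_je^{\ii j\lambda}$. A translation by $y$ changes the law by at most $(y^T\Gamma^{-1}y)^{1/2}$ in total variation. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
 y^T\Gamma^{-1}y=\sup_{x\ne0}\frac{(x^Ty)^2}{x^T\Gamma x}\le\frac1{4\pi^2}\int_{-\pi}^\pi\frac{|\hat y(\lambda)|^2}{f(\lambda)}\,d\lambda .
\]
This is at most $C|y|^2$. For $y=(1,\dots,1)$ we have $|\hat y(\lambda)|\le n\wedge(\pi/|\lambda|)$, and Karamata's theorem bounds the integral by $Cn^\alpha L^{-2}(n)\le C\rho_n^{-2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incr}]
Put $\zeta_k=e^{\ii\lambda t_{k+1}}-e^{\ii\lambda t_k}$ and $F(\lambda)=\sum_kV_k\zeta_k$. The quantity to be bounded is the integral of $\E|F(\lambda)|^2$ against the spectral measure of the errors, which has total mass one.

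(a) For $u>0$ let $\xi$ be a stationary process on $\mathbb R$ with covariance $e^{-u|t|}$. For $j<k$, the covariance of $\xi_{t_{j+1}}-\xi_{t_j}$ and $\xi_{t_{k+1}}-\xi_{t_k}$ has absolute value
\[
 \big(1-e^{-u(t_{j+1}-t_j)}\big)\big(e^{-u(t_k-t_{j+1})}-e^{-u(t_{k+1}-t_{j+1})}\big).
\]
The sum over $k>j$ telescopes and is at most $1$. By time reversal the same holds for the sum over earlier increments, and each variance is at most $2$. The covariance matrix of the increments thus has absolute row sums at most $4$, and so has norm at most $4$. The spectral density of $\xi$ is $u/\{\pi(u^2+\lambda^2)\}$, which is at least $1/(2\pi u)$ on $[-u,u]$. Therefore
\[
 \int_{-u}^u|F(\lambda)|^2d\lambda\le4\pi\cdot2u\sum_kV_k^2\qquad\text{for every }u>0 .
\]
Up to null sets, the level sets $\{\lambda:\bar f(|\lambda|)>y\}$ are intervals of the form $[-u,u]$. Integrating over $y$ gives
\[
 \int_{-\pi}^\pi|F|^2f\le4\pi\int_{-\pi}^\pi\bar f(|\lambda|)\,d\lambda\,\sum_kV_k^2 .
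\]

(b) Fix $\lambda$, and put $y=|1-e^{\ii\lambda}|^2$ and $u=y/(h^2+y)$. If $y=0$ then $F(\lambda)=0$, so assume $y>0$. Let $q_k$ be the success probability of the $k$th gap. Its characteristic function is $\phi_k=q_ke^{\ii\lambda}/\{1-(1-q_k)e^{\ii\lambda}\}$, and direct calculation gives
\[
 |1-\phi_k|^2=\frac y{q_k^2+(1-q_k)y},\qquad|\phi_k|^2=1-(1-q_k)|1-\phi_k|^2 .
\]
Hence $|1-\phi_k|^2\le Cu$ and $|\phi_k|\le1-cu$. By independence of the gaps, for $j<k$,
\[
 \big|\E\,\overline{\zeta_j}\zeta_k\big|=|1-\phi_j|\,|1-\phi_k|\prod_{j<l<k}|\phi_l|\le Cu(1-cu)^{k-j-1}.
\]
Also $\E|\zeta_k|^2\le4$. The absolute row sums of the matrix $(\E\,\overline{\zeta_j}\zeta_k)$ are therefore bounded uniformly in $\lambda$ and $h$, and $\E|F(\lambda)|^2\le C\sum_kV_k^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
Let $H_i$ be the indicator that $i$ is one of the times $\tau_k$, and put $q_i=\Pp(H_i=1\mid\mathcal F_{i-1})$. The cell awaited at time $i$ is $\mathcal F_{i-1}$-measurable and has length $h$. For small $h$ the window lies in one interval of the cover in (D), so $\sum_{i\le n}q_i\ge b^2nh$ on $\mathcal D_n$. Since $\E[e^{-H_i}\mid\mathcal F_{i-1}]=1-(1-e^{-1})q_i\le e^{-5q_i/8}$, we have $\E\exp\sum_{i\le n}(5q_i/8-H_i)\le1$. By Markov's inequality,
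\[
 \Pp\Big(\mathcal D_n,\ \sum_{i\le n}H_i\le b^2nh/2\Big)\le e^{-b^2nh/8}.
\]
If $\sum_{i\le n}H_i>b^2nh/2$, then at least $\lfloor b^2nh/(4m)\rfloor\ge1$ tours are complete, and so $N\ge b^2nh/(8m)$. This proves the first bound.

Next, $Z_\nu=N^{-1}\sum_{i\le n}y_i\eps_i$, where the $y_i$ are functions of the design and $|y_i|\le C\one_{\{X_i\in W\}}$. By (D), $\Pp(X_i\in W)\le Ch$, and $\Pp(X_i\in W,X_j\in W)\le Ch^2$ for $i\ne j$. Conditioning on the design,
\[
 \E Z_\nu^2\one_G\le\frac C{(nh)^2}\sum_{i,j\le n}|\gamma(i-j)|\,\Pp(X_i\in W,X_j\in W)\le C\Big(\frac1{nh}+\rho_n^2\Big).
\]
If $|t-\theta|\le h$, the same argument applies to $U_\nu$ with $|y_i|\le Ch^r\one_{\{X_i\in W\}}$.

It remains to treat $S_\nu$. Put $v_k=w_{\nu,k}Q(X_{\tau_k})$ and $V_k=v_1+\dots+v_k$. We have $|Q|\le2R$ on $[0,1]$, so $|v_k|\le C$. By \eqref{eq:annih}, $V_k=0$ at the end of each tour, and therefore $|V_k|\le C$ for all $k$. Summation by parts over the first $J$ tours gives
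\[
 S_\nu^{(J)}:=\frac1J\sum_{k\le2mJ}v_k\eps_{\tau_k}=-\frac1J\sum_{k<2mJ}V_k(\eps_{\tau_{k+1}}-\eps_{\tau_k}),
\]
and $S_\nu=S_\nu^{(N)}$. Under (II), Lemma~\ref{lem:incr}(a) applied conditionally on the design shows that, on $G$,
\begin{equation}\label{eq:condvar}
 \E\big[S_\nu^2\mid X_1,\dots,X_n\big]\le C_0/N ,
\end{equation}
where $C_0$ depends only on $m$, $R$ and $\int\bar f$. This gives the claim.

Under (I), consider the tours of the infinite design sequence. The gaps $\tau_{k+1}-\tau_k$ are independent and geometric, with success probabilities $\Pp(X_1\in J_{k+1})\in[bh,Mh]$. They are independent of the sequence of values $\{X_{\tau_k}\}$, which determines the $V_k$. Conditioning on these values and using Lemma~\ref{lem:incr}(b), we get $\E(S_\nu^{(J)})^2\le C/J$ for each fixed $J$. Finally, $S_\nu^2\one_G$ is at most the sum of $(S_\nu^{(J)})^2$ over the powers of two $J\ge b^2nh/(8m)$. The expectation of this sum is at most $C/(nh)$.
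\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Moving the kink changes $\mu$ by a ramp. In Case 1 below a smoothed ramp is absorbed into $g$, as in \citet{GJTZa} and \citet{W11}. In Cases 2 and 3 we build the ramp into $\sigma$, so that moving the kink resembles a common shift of all the errors. That such a shift is hard to detect under long memory is also the source of the LRD term in \citet{Yang} and \citet{KR}.

\emph{The parameter space.} Let $\mathcal B_u$ be the closure in $\|\cdot\|_u$ of $\{F\in C_b^\infty:\|F\|_u<c_*\}$. Let $\Theta$ be the complete metric space of triples $p=(\theta,g,\sigma)$ with $\theta\in[1/3,2/3]$, $g\in\mathcal B_s$ and $\sigma-1\in\mathcal B_r$. To $p$ we attach $\mu=g+(\cdot-\theta)_+$. By Taylor's theorem, $(\mu,\sigma)\in\cl_{s,r}$ if $c_*\le1/2$ is small enough. Call $p$ \emph{regular} if $\theta\in(1/3,2/3)$ and $g$ and $\sigma-1$ lie in $C_b^\infty$ with norms less than $c_*$. Regular points are dense in $\Theta$.

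\emph{Claim.} For every regular $p$ and every neighbourhood $\mathcal V$ of $p$ there is $c>0$ with the following property. For all large $n$, $\mathcal V$ contains two points with a common scale function, whose kinks are $c\psi_n$ apart and whose sample laws are within $1/3$ in total variation.

Let $c\in(0,1)$ and $\delta=c\psi_n$. Fix a smooth nondecreasing function $\Phi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
 \Delta(x)=(x-\theta)_+-(x-\theta-\delta)_+,\qquad\Delta_w(x)=\delta\,\Phi\big((x-\theta)/w\big).
\]
For $\delta\le w\le1$,
\begin{equation}\label{eq:ramp}
 \|\Delta_w\|_u\le C\delta w^{-u},\qquad|\Delta-\Delta_w|\le\delta\one_{[\theta,\theta+w]} .
\end{equation}
The two points are $p_0=(\theta,g,\tilde\sigma)$ and $p_1=(\theta+\delta,\tilde g,\tilde\sigma)$, so that $\mu_0-\mu_1=\Delta+g-\tilde g$. Put $w=1/(n\psi_n^2)$. We choose $\tilde g$, $\tilde\sigma$, a number $z$ and a function $F$ according to which term attains the maximum in \eqref{eq:psi}.

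\emph{Case 1: $\psi_n=n^{-s/(2s+1)}$.} Here $\psi_n=w^s\le w\le1$. Take $\tilde g=g+\Delta_w$, $\tilde\sigma=\sigma$, $z=0$ and $F=\Delta-\Delta_w$. Then $\|\tilde g-g\|_s\le Cc$.

\emph{Case 2: $\psi_n=(\rho_nn^{-r})^{1/(2r+1)}$.} Here $w=(n\rho_n^2)^{-1/(2r+1)}\le1$ and $\psi_n=\rho_nw^r$. We again have $\psi_n\le w$. This is clear for $r\ge1$, and for $r<1$ it follows from $\rho_n=\chi_n^{1-r}\le\psi_n^{1-r}$. Take
\[
 z=\sqrt c\,\rho_n,\qquad\tilde g=g-z\sigma,\qquad\tilde\sigma=\sigma+\Delta_w/z,\qquad F=\Delta-\Delta_w .
\]
Then $\|\tilde\sigma-\sigma\|_r\le C\sqrt c$. Also $\|\tilde g-g\|_s\to0$, because $\sigma\in C_b^\infty$.

\emph{Case 3: $r<1$ and $\psi_n=\chi_n$.} Take
\[
 z=c^{(1-r)/2}\rho_n,\qquad\tilde g=g-z\sigma,\qquad\tilde\sigma=\sigma+\Delta/z,\qquad F=0 .
\]
Then $\|\tilde\sigma-\sigma\|_r\le2\delta^{1-r}/z=2c^{(1-r)/2}$ and $\|\tilde g-g\|_s\to0$. Since $\Delta$ is bounded and Lipschitz, it is a limit of $C_b^\infty$ functions in $\|\cdot\|_r$.

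In every case $p_0,p_1\in\mathcal V$ for small $c$ and large $n$, and $\mu_0-\mu_1=z\tilde\sigma+F$. The vector with entries $(Y_i-\mu_1(X_i))/\tilde\sigma(X_i)$ equals $\boldsymbol\eps$ under $p_1$. Under $p_0$ it equals $\boldsymbol\eps+v+z(1,\dots,1)$, where $v_i=F(X_i)/\tilde\sigma(X_i)$. By (D) and \eqref{eq:ramp}, $\E|v|^2\le4Mnw\delta^2=4Mc^2$. Apply (T) conditionally on the design. The total variation distance is at most $C(c+z/\rho_n)$, which is below $1/3$ for small $c$. The claim is proved.

The events $\{|\hth-\theta|<\delta/2\}$ and $\{|\hth-\theta-\delta|<\delta/2\}$ are disjoint. So for any estimator, at one of the points $p_0$, $p_1$ the error is at least $c\psi_n/2$ with probability at least $1/3$. This proves (a).

For (b) we use the classical category argument for condensation of singularities. Let
\[
 O_n=\big\{p\in\Theta:\ \Pp_p(|\hth_n-\theta|>\epsilon_n\psi_n)>1/4\big\}.
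\]
Convergence in $\Theta$ implies uniform convergence of $\mu$ and $\sigma$. Since $\boldsymbol\eps$ has a density, and translations and dilations act continuously on $L^1$, the sample law is continuous in $p$ in total variation. As both inequalities in the definition are strict, $O_n$ is open. By the claim and the previous paragraph, every neighbourhood of a regular point meets $O_n$ for all large $n$. Hence $\bigcup_{n\ge l}O_n$ is open and dense for each $l$. By Baire's theorem some $p$ lies in infinitely many of the sets $O_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(a)]
Take $K=\widetilde K$ in the definition of $\Omega_n$, so that $nh_K\ge n^{2/3}$. Fix $A\ge1$ and consider the following statements about all $k\le K$:
\begin{itemize}
\item[(i)] $\mathcal S_k\le C_1u_k$;
\item[(ii)] $\mathcal U_k\le u_k$ whenever $u_k\ge A\tilde\psi_n$;
\item[(iii)] $\mathcal U_k\le u_k+h_k/(32R)$ whenever $h_k\ge A\tilde\psi_n$.
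\end{itemize}

For (i) we use the Fuk--Nagaev inequality \citep[Corollary 1.8]{Nag}. For independent centred variables $\xi_j$, $2\le q\le3$ and $x>0$, it states that
\[
 \Pp\Big(\Big|\sum_j\xi_j\Big|>x\Big)\le Cx^{-q}\sum_j\E|\xi_j|^q+2\exp\Big(-\frac{cx^2}{\sum_j\E\xi_j^2}\Big)
\]
with absolute constants. It extends to series that converge in $L^2$ by passing to the limit. Given the design, $\sqrt NS_\nu=\sum_jz_j\eta_j$ with $z_j=N^{-1/2}\sum_kv_kc_{\tau_k-j}$, where $c_l=0$ for $l<0$. The variance of this sum is at most $C_0$, by \eqref{eq:condvar}. The times $\tau_k$ are distinct, so
\[
 \sup_j|z_j|\le CN^{-1/2}\sum_{l=1}^{2mN}l^{-1/2-\kappa}\le CN^{-\kappa},\qquad
 \sum_j|z_j|^{2+\kappa}\le CN^{-\kappa^2}.
\]
Take $q=2+\kappa$ and $x^2=2(C_0/c)\log\log n$. On $G$, the conditional probability that $|S_\nu|>x/\sqrt N$ is $\mathcal O((\log n)^{-2})$. There are $\mathcal O(\log n)$ choices of $k$, $t\in T_k$ and $\nu$. Hence (i) holds with probability tending to one, for a constant $C_1$ that depends only on $m$, $b$ and $C_0$.

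If $u_k\ge A\tilde\psi_n$, then
\[
 h_k\le A^{-2}\big\{\tilde n^{-1/(2s+1)}\wedge(\tilde n\rho_n^2)^{-1/(2r+1)}\big\},
\]
and in particular $h_k^s\le u_k$. By \eqref{eq:SU} and Chebyshev's inequality, the probability that $\Omega_n$ occurs and (ii) is violated is at most
\[
 C\sum_{k\ge1}h_k^{2r}+C\sum_{k:\ u_k\ge A\tilde\psi_n}\tilde n\rho_n^2h_k^{2r+1}\le o(1)+CA^{-2}.
\]
The corresponding probability for (iii) is at most $C\sum_kh_k^{2r}$ plus a constant times the sum in \eqref{eq:sum}, because $\tilde\psi_n\ge\psi_n$. So $\Omega_n$ and (i)--(iii) all hold outside an event of probability at most $CA^{-2}+CA^{2r-2}\one_{\{r<1\}}+o(1)$, uniformly over $\cl_{s,r}$. Assume from now on that they hold.

By \eqref{eq:Ek}, (i) and (iii), any stage $k\le K$ that fails satisfies
\begin{equation}\label{eq:fail}
 h_k\le A\tilde\psi_n\vee16R(C_1+1)u_k .
\end{equation}
The sequence $u_k$ is increasing. Lemma~\ref{lem:stable}, together with \eqref{eq:Ek}, (i), (ii) and \eqref{eq:fail}, therefore gives
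\[
 |\hth_j-\theta|\le C_2u_j\qquad\text{for every $j\le K$ with }u_j\ge A\tilde\psi_n ,
\]
where $C_2$ depends only on $m$, $R$ and $C_1$. Put $\Lambda_0=2C_2$.

Suppose that such an index exists, and let $k_*$ be the smallest. Then $k_*$ passes the test in \eqref{eq:lepski}, so $\hat k\le k_*$ and $|\hth_{\hat k}-\theta|\le(\Lambda+C_2)u_{k_*}$. For large $n$ we have $u_1<\tilde\psi_n$, and hence $u_{k_*}\le\sqrt2A\tilde\psi_n$.

If no such index exists, then $u_K<A\tilde\psi_n$. The choice of $K$ gives $h_K\le3u_K$. Lemma~\ref{lem:stable} and \eqref{eq:fail} then show that $|\hth_K-\theta|\le CA\tilde\psi_n$, while $|\hth_{\hat k}-\hth_K|\le\Lambda u_K$ by construction. In both cases the error is at most $C\Lambda A\tilde\psi_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}(b)]
We mix alternatives over many scales, as is done in adaptive testing by \citet{Sp} and \citet{Ar}. Let $\sigma\equiv1$. For some $v>0$, the errors are distributed as the sum of i.i.d.\ $\mathcal N(0,v)$ variables and an independent Gaussian sequence. Revealing the latter can only help an estimator, so we may take the errors to be i.i.d.\ $\mathcal N(0,v)$.

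Consider the $J\asymp\log n$ integers $k$ for which $w_k=2^{-k}$ equals $\tilde n^{-1/(2s_k+1)}$ for some $s_k\in[\underline s,\overline s]$. With $c\le1/2$, put
\[
 \delta_k=2c\,\tilde n^{-s_k/(2s_k+1)}=2c\,w_k^{s_k}=2c\,(\tilde nw_k)^{-1/2},
\]
and define
\[
 \mu_0(x)=(x-\tfrac12)_+,\qquad
 \mu_k(x)=(x-\tfrac12-\delta_k)_++\delta_k\Phi\big((x-\tfrac12)/w_k\big).
\]
By \eqref{eq:ramp}, the last term has H\"older norms of orders $\underline s$ and $s_k$ at most $Cc$, uniformly in $k$. For small $c$ we thus have $(\mu_k,1)\in\cl_{s_k,r}$, and clearly $(\mu_0,1)\in\cl_{\overline s,r}$. The difference $F_k=\mu_k-\mu_0$ is bounded by $\delta_k$ and vanishes outside $[\frac12,\frac12+w_k]$.

Let $n_k$ be the number of design points in this interval. By (D), $\E e^{n_k}\le\exp\{(e-1)Mnw_k\}$, so $\Pp(n_k>3Mnw_k)\le e^{-Mnw_k}$. With probability tending to one, therefore, for all $k$ and $l$,
\[
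 \Big|\sum_{i\le n}F_k(X_i)F_l(X_i)\Big|\le3Mn\,\delta_k\delta_l(w_k\wedge w_l)=12Mc^2\,2^{-|k-l|/2}\log\log n .
\]
Condition on such a design. Let $\mathcal L$ be the likelihood ratio of the uniform mixture of the $J$ alternatives with respect to $\mu_0$. Separating the pairs with $|k-l|>\sqrt J$ from the others,
\[
 \E_0\mathcal L^2=\frac1{J^2}\sum_{k,l}\exp\Big(\frac1v\sum_iF_k(X_i)F_l(X_i)\Big)
 \le\exp\big(C2^{-\sqrt J/2}\log\log n\big)+\frac{3(\log n)^{12Mc^2/v}}{\sqrt J}.
\]
If $12Mc^2/v<1/2$, the right side tends to $1$. So the total variation distance between the mixture and the law under $\mu_0$ tends to zero.

On the event $\{|\hth-\frac12|<c\,\tilde n^{-\overline s/(2\overline s+1)}\}$, the estimator is at distance at least $\delta_k/2$ from the kink of every $\mu_k$. The probability of this event under the mixture and the probability of its complement under $\mu_0$ add up to at least $1-o(1)$, uniformly over estimators. One of the two is at least $1/2-o(1)$, which proves the result.
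\end{proof}

\end{document}
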